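# In-Kind Redistribution with Many Goods: Targeting Capacity and Asymptotically Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner supplies $n$ goods alongside competitive private markets. Consumers have additive quasilinear preferences and privately know their need and their taste for each good. Suppose that need takes finitely many values and that tastes are independent given need. If taste densities are bounded below, targeting has a sharp capacity, equal to a sum of optimal transport costs. Transfers below capacity, and below consumers' spending, can be delivered with exponentially small waste. Transfers above capacity cannot. We also solve the planner's $n$-dimensional screening problem up to a total error of $O(\sqrt{n\log n})$, with an ironing formula for each market. This rate is sharp: we find its exact constant for two groups and identical markets, when there is no topping up and the program is not free.

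*JEL classification*: D47, D63, D82, H42

*Keywords*: in-kind transfers, multidimensional screening, self-targeting, optimal transport

## 1 Introduction

A household in subsidized housing often receives food assistance, child care, and transit benefits as well. Its choice in any one market says little about its need, since tastes vary for many other reasons. Its choices taken together can say a great deal. But the household knows the rules when it chooses, and it can always shop privately. How much can a government redistribute by linking its in-kind programs, and how should it link them?

Kang and Watt (2024) characterize optimal in-kind redistribution for one good when consumers can turn to a private market. Kang and Watt (2026) also allow consumers to top up their allotments. We keep their preferences, technology, objective, and ban on cash transfers, under uniform curvature bounds. We allow $n$ goods, any subset of which can be topped up, and give each consumer a hidden need and $n$ hidden tastes.

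Our first results describe *how much* can be redistributed at little cost. The *leakage* of a target schedule of transfers is the least attainable sum of mistargeting and deadweight loss. For any joint distribution of need and tastes, Theorem 1 bounds leakage on both sides by an optimal transport problem, with constants independent of $n$. The target must not exceed consumers' private spending.

Theorem 2 turns these bounds into a threshold. Suppose that there are finitely many need groups and that tastes are independent given need, with densities bounded below. Let $K(r,s)$ be the expected loss to a member of group $r$ from buying, in each market, what the equally ranked member of group $s$ buys. If no group $s$ is to receive more than $(1-\varepsilon)K(r,s)$ above any group $r$, leakage is exponentially small in $K$. If some gap exceeds $(1+\varepsilon)K(r,s)$, every mechanism leaks a fixed share of it.

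Our remaining results describe *how* to redistribute when tastes are independent given need. Theorem 3 reduces the planner's problem to one in which only need is screened. The error is $O(\sqrt{n\log n})$ for finitely many groups. It is $O(n^{5/6})$ for an arbitrary space of needs if tastes are also identically distributed given need. The gains at stake can be of order $n$. Theorem 4 solves the reduced problem for finitely many groups with distinct taste distributions and arbitrary welfare weights. It also shows that every nearly optimal mechanism is close to this solution. Theorem 5 finds the exact leading error for two groups and identical markets without topping up, when the program is not free.

Linking can overturn the one-good answer. In Section 5, no market warrants intervention on its own, yet the gain from a linked program grows linearly in $n$.

The paper builds on the theory of self-targeting (Nichols and Zeckhauser, 1982; Blackorby and Donaldson, 1988). With two distinct types, small transfers need not distort consumption. In smooth economies with a continuum of types, exact efficiency and incentive compatibility rule out lump-sum redistribution (Hammond, 1979). In Theorem 2 all groups share one connected support, so capacity arises from aggregation across goods. Multidimensional screening is generally intractable (Rochet and Choné, 1998). Recent progress on redistribution uses ordered types (Yang, 2026) or excludes money (Tokarski, 2026).

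The closest methods are those of Armstrong (1999), who approximates multiproduct monopoly tariffs when tastes are independent up to a common multiplicative factor, and Jackson and Sonnenschein (2007), who use quotas to overcome incentive constraints when the taste distribution is known. Ball and Kattwinkel (2023) analyze quotas by optimal transport. Here the entire taste distribution is private information, markets may all differ, and consumers can opt out after learning their tastes.

Our capacity is an economic counterpart of the security margin of Barni and Tondi (2016), who test between two i.i.d. sources against an adversary with a distortion budget. Pydi and Jog (2022) use related duality for classification. Our bounds must also cover mechanisms that distort the intended recipients' consumption. Finally, we borrow generalized ironing from Toikka (2011), and from Madarász and Prat (2017) the idea of adjusting prices so that near-ties favor the designer.

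Section 2 presents the model. Sections 3 and 4 state the main results, Section 5 draws economic implications, and Section 6 concludes. Appendix A proves the theorems and Appendix B contains the other proofs.

## 2 Model

### 2.1 Setup

There are $n$ goods and a unit mass of consumers. A consumer privately knows his need $s$, which lies in a standard Borel space $S$ and has distribution $\pi$. He also privately knows his tastes $\theta\in\Theta^n$, where $\Theta=[\underline\theta,\overline\theta]\subset(0,\infty)$. His utility from a basket $q\in[0,A]^n$ and a payment $t$ is $\sum_i\theta_iv_i(q_i)-t$. The planner and competitive private firms both produce good $i$ at unit cost $c_i$.

Each $v_i$ is twice continuously differentiable with $v_i(0)=0$. There is a constant $\kappa>0$ such that $v_i'$, $-v_i''$, and $c_i$ lie in $[\kappa,1/\kappa]$.

We invoke two distributional assumptions where stated.

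- **(CI)** Given $s$, the tastes $\theta_i$ are independent, with distributions $F_i^s$.
- **(D)** Each $F_i^s$ has a density that is at least $\kappa$ on $\Theta$.

Under (CI), let $x_i^s$ be the quantile function of $F_i^s$. We write $\theta_i=x_i^s(u_i)$, or $\theta=x^s(u)$, where the *ranks* $u_i$ are uniform on $(0,1)$ and independent of each other and of $s$. When $S$ is finite, each group has mass $\pi_s>0$.

### 2.2 Laissez-Faire Equilibrium

For real $p$, let $D_i(p)$ maximize $pv_i(q)-c_iq$ over $[0,A]$. In the private market, a consumer with taste $x$ buys $D_i(x)$ and obtains utility $U_i^{LF}(x)$. We assume that $\kappa\le D_i(x)<A$ on $\Theta$. Every consumer then spends at least
$$e_n:=\sum_ic_iD_i(\underline\theta)\ge\kappa^2n.$$
The loss from buying $q$ instead of $D_i(x)$ is $L_i(q,x):=U_i^{LF}(x)-xv_i(q)+c_iq$.

### 2.3 Social Planner's Problem

A consumer who accepts a basket from the planner can privately buy more of the goods in a set $T$. He cannot supplement the other goods, and he cannot resell. His loss in market $i$ is therefore
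$$\ell_i(q,x):=\begin{cases}L_i(q,x)&i\notin T,\\ L_i(\max\{q,D_i(x)\},x)&i\in T.\end{cases}$$
Let $\ell(q,\theta)=\sum_i\ell_i(q_i,\theta_i)$. We describe an offer by its basket $q$ and its *subsidy* $\sigma=c\cdot q-t$. The consumer's gain over laissez-faire is $\sigma-\ell(q,\theta)$.

A mechanism measurably assigns an offer to each $(s,\theta)\in S\times\Theta^n$. Write $w(s,\theta)$ for the resulting gain. The mechanism is *feasible* if
$$w(s,\theta)\ge\sigma(s',\theta')-\ell(q(s',\theta'),\theta),\qquad w\ge0,\qquad\sigma\le c\cdot q$$
everywhere. These are the incentive (IC), participation (IR), and no-lump-sum (LS) constraints.

The planner gives a bounded measurable weight $\omega(s)\ge0$ to consumers and a weight $\alpha>0$ to public funds. The *value* of a mechanism is $\mathbf E[\omega w-\alpha\sigma]$, its gain in weighted surplus over laissez-faire. Let $W_n$ be the supremum of this value over feasible mechanisms.

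Throughout, $C$ is a positive constant that may change from line to line. It depends only on $\kappa,\Theta,A,\alpha$, and $\sup\omega$.

## 3 Scope of Nearly Costless Redistribution

A planner who observed need could pay each consumer a transfer $\tau(s)$ without changing his consumption. For a measurable target $\tau:S\to[0,e_n]$, define
$$\operatorname{Leak}(\tau):=\inf\ \mathbf E\big[\,|w-\tau(s)|+\ell(q,\theta)\,\big],$$
where the infimum is over feasible mechanisms.

The *imitation cost* is what one consumer loses by taking another's laissez-faire basket:
$$d(\theta,\theta'):=\sum_id_i(\theta_i,\theta_i'),\qquad d_i(x,y):=\ell_i(D_i(y),x).$$
A *coupling* is a joint law of two consumers $(s,\theta)$ and $(s',\theta')$, each of whom has the population distribution. Let
$$M_\beta(\tau):=\sup_{\text{couplings}}\mathbf E\big[(\tau(s')-\tau(s)-\beta\,d(\theta,\theta'))_+\big].$$

**Theorem 1** (leakage). *For every $n$, every joint distribution of need and tastes, every target $\tau:S\to[0,e_n]$, and every $\varepsilon\in(0,1)$,*
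$$\frac{\varepsilon}{C}\,M_{1+\varepsilon}(\tau)\le\operatorname{Leak}(\tau)\le\frac2\varepsilon\,M_{1-\varepsilon}(\tau).$$

Under (CI), define the *capacity*
$$K(r,s):=\sum_iK_i(r,s),\qquad K_i(r,s):=\int_0^1d_i\big(x_i^r(u),x_i^s(u)\big)\,du.$$

**Theorem 2** (targeting capacity). *Assume (CI) and (D), and let $S$ be finite. Fix $\tau:S\to[0,e_n]$ and $\varepsilon\in(0,1)$.*

*(i) If $\tau(s)-\tau(r)\le(1-\varepsilon)K(r,s)$ for all $r,s$, then*
$$\operatorname{Leak}(\tau)\le\frac8\varepsilon\sum_{r,s}(\tau(s)-\tau(r))_+\,e^{-\varepsilon^2K(r,s)/C}.$$

*(ii) If $\tau(s)-\tau(r)\ge(1+\varepsilon)K(r,s)$ for some $r,s$, then*
$$\operatorname{Leak}(\tau)\ge\frac{\varepsilon^2}{C}\min\{\pi_r,\pi_s\}\,(\tau(s)-\tau(r)).$$

### 3.1 Proof Sketch of Theorems 1 and 2

Suppose that one consumer's target exceeds another's by more than the imitation cost. The planner must then miss a target or distort a basket. Averaging over a coupling gives the lower bound. Conversely, transport duality yields cuts to the targets that contain all such conflicts at once. The planner offers every laissez-faire basket with its reduced target as the subsidy.

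Under (CI), the imitation cost between two groups is bounded below by a sum of independent terms with mean $K$. By (D), the $i$th term has range of order $\sqrt{K_i}$, so the sum fluctuates only on the scale $\sqrt K$.

### 3.2 Discussion of Theorem 2

The bounds depend on $n$ only through $K$, so each market may be almost uninformative. This gives an approximate second welfare theorem, which also holds for an ordered continuum of needs. Call needs *ordered* if $S$ is a compact interval, $\pi$ has full support, and in each market $x_i^s(u)$ is either nondecreasing in $s$ for all $u$ or nonincreasing in $s$ for all $u$.

**Corollary 1** (replicating lump-sum transfers). *Take the first $n$ goods of an infinite sequence satisfying (CI) and (D) with a common $\kappa$. Suppose that $S$ is finite or needs are ordered. Then $\operatorname{Leak}(\tau)\to0$ for every bounded measurable $\tau\ge0$ if and only if $\sum_{i=1}^\infty K_i(r,s)=\infty$ for all $r\ne s$.*

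The series plays the role that Kakutani's (1948) criterion would play if tastes were observable.

## 4 Optimal Mechanisms

A planner with a strong redistributive motive may want to go beyond capacity. We now study her full problem, assuming (CI) throughout.

### 4.1 Reduction to Plans

A *plan* for need $s$ consists of a subsidy $\sigma^s$ and, for each good, a nondecreasing map $q_i^s:(0,1)\to[0,A]$ from ranks to quantities. Plans depend measurably on $s$. Let
$$\Lambda(s|r):=\sum_i\int_0^1\ell_i\big(q_i^s(u),x_i^r(u)\big)\,du,\qquad w^s:=\sigma^s-\Lambda(s|s).$$
The *plan problem* is
$$V_n:=\sup\ \mathbf E[\omega(s)w^s-\alpha\sigma^s]$$
subject to, for all $r$ and $s$,
$$w^r\ge\sigma^s-\Lambda(s|r),\qquad w^s\ge0,\qquad\sigma^s\le\sum_i\int_0^1c_iq_i^s\,du.\tag{P}$$
Apart from monotonicity, it has no incentive constraints within a group.

**Theorem 3** (reduction). *Assume (CI). Suppose that $S$ is partitioned into $N$ measurable cells, and that $\sum_i\int_0^1|x_i^r-x_i^s|\,du\le\delta$ whenever $r$ and $s$ share a cell. Let $\gamma=\delta+\sqrt{n\log(2nN)}$. Then*
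$$0\le V_n-W_n\le C\min\{N\gamma,\sqrt{n\gamma}\}.$$
*Any feasible system of plans can be converted, with at most this loss, into a mechanism with at most $N$ programs. Each program pays a flat subsidy on any basket that passes $N+1$ tests of the form $\sum_ib_i(q_i)\ge\text{constant}$. In particular:*

*(i) If $S$ is finite, then $V_n-W_n\le C|S|\sqrt{n\log(2n|S|)}$.*

*(ii) If $F_i^s$ does not depend on $i$, then $V_n-W_n\le Cn^{5/6}$ for any $S$.*

By de Finetti's theorem, part (ii) covers every population whose tastes come from an infinite sequence that is exchangeable given the welfare weight.

### 4.2 Characterization of Optimal Plans

For $i\in T$, raising $q_i^s$ to $\max\{q_i^s,D_i(x_i^s)\}$ preserves feasibility and value. We normalize plans in this way.

Let $S$ be finite. Let $\lambda_{rs}$ (for $r\ne s$), $\eta_s$, and $\mu_s$ be multipliers on the three constraints in (P). Write $x\wedge_ip$ for $\min\{x,p\}$ if $i\in T$, and for $x$ otherwise. Define the *virtual taste*
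$$J_i^s(u,p):=x_i^s(u)+\frac{\mu_sx_i^s(u)+\sum_{r\ne s}\lambda_{rs}\big[x_i^s(u)-(x_i^r(u)\wedge_ip)\big]}{\alpha\pi_s}.$$
Its ironed version $\overline J{}_i^s(\cdot,p)$ is the right derivative of the greatest convex minorant of $u\mapsto\int_0^uJ_i^s(z,p)\,dz$. Let $p_i^s(u)$ be the unique solution of $p=\overline J{}_i^s(u,p)$. For $i\notin T$, this is simply the ironed virtual taste.

**Theorem 4** (characterization). *Assume (CI). Let $S$ be finite, and suppose that no two groups have the same taste distribution. Optimal plans exist, and their quantities are unique almost everywhere. A feasible system is optimal if and only if there are nonnegative multipliers, vanishing on slack constraints, such that for all $s$ and $i$,*
$$\sum_{r\ne s}(\lambda_{rs}-\lambda_{sr})+\mu_s-\eta_s=\pi_s(\omega(s)-\alpha)\qquad\text{and}\qquad q_i^s=D_i(p_i^s)\ \text{ a.e.}\tag{1}$$
*Moreover, under any feasible mechanism with value $G$, consumption $q$ (including top-ups) satisfies*
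$$\mathbf E\sum_i\big(q_i-q_i^s(u_i)\big)^2\le C\,(V_n-G).$$

Thus, with a fixed number of groups, formula (1) describes any exactly optimal mechanism up to a mean squared error of $O(\sqrt{\log n/n})$ per good.

### 4.3 Optimal Mechanisms with Two Groups

Let $S=\{P,R\}$, for poor and rich, and assume that $\mathbf E[\omega]<\alpha<\omega_P$. A uniform transfer is then undesirable, while a transfer to the poor is desirable.

**Proposition 1** (two groups). *If $K(R,P)=0$, then $V_n=W_n=0$. Otherwise*
$$V_n\ge\pi_P(\omega_P-\alpha)\min\{K(R,P),e_n\},$$
*the optimal plan for the rich is laissez-faire, and the virtual taste of the poor is*
$$J_i^P(u,p)=\frac{\omega_P}{\alpha}x_i^P(u)-k\,\big(x_i^R(u)\wedge_ip\big)$$
*for a single $k\in[0,\omega_P/\alpha-1]$. If the optimal plan for the poor is not free, meaning that its subsidy is below its cost, then $k=\omega_P/\alpha-1$ and $\sigma^P=\Lambda(P|R)$.*

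When markets are identical, the optimal plan for the poor uses one map $q^P$ in every market, whatever $n$ is. Let $\varsigma^2$ be the variance under $F^R$ of
$$a(x):=\int_{\underline\theta}^x\big[v(D(z))-v(q^P(F^R(z)))\big]\,dz.\tag{2}$$

**Theorem 5** (exact second-order term). *In this two-group setting, assume (CI), (D), identical markets, $T=\emptyset$, and $F^P\ne F^R$. Suppose that the optimal plan for the poor is not free. Then $\varsigma>0$ and*
$$W_n=nV_1-(1+o(1))\,\pi_P(\omega_P-\alpha)\,\varsigma\sqrt{n\log n}.$$
*This expansion is attained by offering all permutations of one basket at one price.*

### 4.4 Intuition for the Characterization

With many goods, the planner can check whether a basket is statistically typical of the group for which it is intended. An imitator must reproduce that group's distribution of quantities, and his cheapest way to do so is to match ranks. This is the cost $\Lambda(s|r)$. The planner raises it by expanding consumption at ranks where the intended group has the stronger taste, and by contracting consumption elsewhere.

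The imitation cost varies across rich consumers with standard deviation about $\varsigma\sqrt n$. Each successful imitator costs the planner an amount of order $n$. She therefore raises the price by about $\sqrt{\log n}$ standard deviations. Theorem 5 shows that no richer mechanism avoids the resulting loss.

## 5 Economic Implications

### 5.1 When Does Linking Programs Matter?

Suppose that each good has its own program, which a consumer may accept or refuse separately. His gain $w_i$ in market $i$ then depends only on $\theta_i$. The program's value is at most $\mathbf E[(\mathbf E[\omega\mid\theta_i]-\alpha)w_i]$. As in Kang and Watt (2024), it is useless if $\mathbf E[\omega\mid\theta_i]\le\alpha$.

Now take identical markets with $T=\emptyset$ and $\Theta=[1,2]$. Let the two groups have equal mass, with densities $f^P(x)=5/2-x$ and $f^R(x)=x-1/2$. Let $\omega_P=4/3$, $\omega_R=0$, and $\alpha=1$. One taste never raises the probability of being poor above $3/4$, so separate programs gain nothing. By Proposition 1 and Theorem 3, a linked program gains an amount of order $n$.

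### 5.2 Which Goods Help, and When Should Topping Up Be Prevented?

Capacity is additive across goods. Without topping up, $K_i(R,P)$ is comparable to $\int_0^1(x_i^P-x_i^R)^2du$ (Lemma 1 below). A good can therefore help even if both groups have the same average demand for it.

Topping up removes exactly the contribution of ranks at which the rich demand more. Under negative correlation between need and demand, it removes the good's entire capacity. Under positive correlation it removes none. This quantifies the contrast found by Kang and Watt (2026), and it also covers distributions that cross.

### 5.3 Must Self-Targeting Distort Consumption?

Suppose that $K(R,P)$ is positive and below the average private spending of the poor. As $\omega_P$ falls to $\alpha$, the quantities in Proposition 1 converge to laissez-faire. The plan is then not free, and its subsidy converges to $K(R,P)$. A program can thus make large, well-targeted transfers while barely changing what its recipients consume per good.

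## 6 Concluding Remarks

With many goods and conditionally independent tastes, the planner's problem is approximately one of screening need alone, with incentive constraints given by transport costs.

The analysis has limits. It assumes additive quasilinear utility, known distributions, and no resale. It does not give the exact optimum for a small number of goods. With a multidimensional continuum of needs, the plan problem can itself be hard. Income effects and resale at a discount would both change imitation costs, and they are natural next steps.

## Appendix A: Derivation of Main Results

### A.1 Preliminary Analysis

We use two standard facts. First, a compact menu of offers defines a mechanism satisfying (IC), by measurable selection of best offers. Second, by Hoeffding's inequality, a sum of independent variables with ranges of length $\rho_i$ deviates from its mean by at least $y$ in a given direction with probability at most $\exp(-2y^2/\sum_i\rho_i^2)$.

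Write $\nu_i^{LF}=v_i\circ D_i$.

**Lemma 1.** *For each good $i$:*

*(a) The loss $\ell_i$ is $C$-Lipschitz. Its derivative $\partial_x\ell_i(q,x)$ equals $\nu_i^{LF}(x)-v_i(q)$ if $i\notin T$, and the minimum of this and $0$ if $i\in T$. It is nonincreasing in $q$.*

*(b) Let $\rho=|y-x|$ if $i\notin T$, and $\rho=(y-x)_+$ if $i\in T$. Then $\rho^2/C\le d_i(x,y)\le C\rho^2$. Also, $d_i$ is continuously differentiable, and both partial derivatives are at most $C\rho$ in absolute value.*

*(c) For $\varepsilon\in(0,1)$, we have $\ell_i(q,x)-\ell_i(q,y)\le(1+\varepsilon)d_i(x,y)+(C/\varepsilon)\,\ell_i(q,y)$.*

*Proof.* Drop the index. The condition $xv'(D(x))=c$ gives $(\nu^{LF})'=(v')^2/(-xv'')\in[1/C,C]$. The envelope theorem gives $(U^{LF})'=\nu^{LF}$. For $i\in T$, $\ell$ equals $L$ where $q\ge D(x)$ and is zero elsewhere. Since $L$ and its gradient vanish where $q=D(x)$, part (a) follows.

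Part (b) follows from
$$L(D(y),x)=\int_y^x[\nu^{LF}(z)-\nu^{LF}(y)]\,dz.$$

For (c), first let $i\notin T$. Then
$$L(q,x)-L(q,y)=d(x,y)+(y-x)\big(v(q)-\nu^{LF}(y)\big).$$
The function $L(\cdot,y)$ is uniformly convex with minimum $0$ at $D(y)$, so $L(q,y)\ge(v(q)-\nu^{LF}(y))^2/C$. The last term above is therefore at most
$$C\sqrt{d(x,y)L(q,y)}\le\varepsilon d(x,y)+(C/\varepsilon)L(q,y).$$

Now let $i\in T$. If $x\ge y$, the left side of (c) is nonpositive by (a). If $x<y$, put $q'=\max\{q,D(y)\}$. Then $\ell(q,x)\le L(q',x)$ and $\ell(q,y)=L(q',y)$, so the first case applies. ∎

The next lemma constructs the usual one-dimensional transport potentials.

**Lemma 2.** *Let $x(\cdot):(0,1)\to\Theta$ and $q(\cdot):(0,1)\to[0,A]$ be nondecreasing. There are $C$-Lipschitz functions $a$ and $b$ with $a(x)+b(q)\le\ell_i(q,x)$ everywhere, and with equality at every pair $(q(u),x(u))$.*

*Proof.* Let $Q(z)=\sup\{q(u):x(u)<z\}$, with $\sup\emptyset=0$. Set
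$$a(x)=\int_{\underline\theta}^x\partial_x\ell_i(Q(z),z)\,dz,\qquad b(q)=\min_{x\in\Theta}[\ell_i(q,x)-a(x)].$$
The inequality and the Lipschitz bounds are immediate. Fix $u$. We have $Q(z)\le q(u)$ for $z<x(u)$ and $Q(z)\ge q(u)$ for $z>x(u)$. By Lemma 1(a), $\ell_i(q(u),\cdot)-a$ is nonincreasing before $x(u)$ and nondecreasing after it. Its minimum is therefore attained at $x(u)$. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Fix a feasible mechanism and a coupling, and use primes for the second consumer. By (IC) and Lemma 1(c),
$$w\ge w'-[\ell(q',\theta)-\ell(q',\theta')]\ge w'-(1+\varepsilon)d(\theta,\theta')-(C/\varepsilon)\,\ell(q',\theta').$$
Hence
$$(\tau'-\tau-(1+\varepsilon)d)_+\le|w-\tau|+|w'-\tau'|+(C/\varepsilon)\,\ell(q',\theta').$$
Taking expectations proves the bound.

**Upper bound.** Regard $z=(\tau(s),\theta)$ as a random point of the compact set $Z=[0,e_n]\times\Theta^n$. Any coupling of its law with itself lifts to a coupling of consumers, by drawing $s$ conditionally on $z$.

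Kantorovich duality states that, for a continuous function $h$ on $Z\times Z$, the maximum of $\mathbf E\,h(z,z')$ over couplings equals the minimum of $\mathbf E[a(z)+b(z)]$ over continuous $a,b$ with $a(z)+b(z')\ge h(z,z')$ (Santambrogio, 2015, Chapter 1). So there are continuous $a,b$ with
$$a(z)+b(z')\ge(\tau'-\tau-(1-\varepsilon)d(\theta,\theta'))_+,\qquad\mathbf E[a+b]=M_{1-\varepsilon}(\tau).$$
Since $\min a+\min b\ge0$, we may shift a constant between them so that both are nonnegative.

For each $z'\in Z$, offer the laissez-faire basket of $\theta'$ with subsidy $(\tau'-b(z'))_+$. This menu is compact, and it satisfies (LS) because $\tau'\le e_n$. Consumer $z$ can take his own offer, so $w\ge(\tau-b(z))_+$ and (IR) holds.

Suppose that he takes the offer of $z'$, so that $\ell=d(\theta,\theta')$. The dual inequality gives
$$(\tau'-b(z'))_+\le\tau+a(z)+(1-\varepsilon)\ell,$$
and so $w\le\tau+a(z)-\varepsilon\ell$. Both $|w-\tau|$ and $\varepsilon\ell$ are thus at most $a(z)+b(z)$. Taking expectations completes the proof. ∎

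### A.3 Proof of Theorem 2

**Part (i).** Fix $r,s$ with $K=K(r,s)>0$. By (D), $\varphi_i=x_i^s\circ F_i^r$ extends to an increasing homeomorphism of $\Theta$. Apply Lemma 2 to $x_i^r$ and $D_i\circ x_i^s$, and put $\hat b_i=b_i\circ D_i$. Then
$$a_i(x)+\hat b_i(y)\le d_i(x,y),\qquad\int a_i\,dF_i^r+\int\hat b_i\,dF_i^s=K_i.$$
The first relation is an equality at $y=\varphi_i(x)$. Hence, almost everywhere,
$$a_i'(x)=\partial_xd_i(x,\varphi_i(x)),\qquad\hat b_i'(y)=\partial_yd_i(\varphi_i^{-1}(y),y).\tag{A.1}$$
By Lemma 1(b), (D), and Jensen's inequality,
$$\int_\Theta|a_i'|\,dx\le C\int\sqrt{d_i(x,\varphi_i(x))}\,dF_i^r(x)\le C\sqrt{K_i}.$$
The same bound holds for $\hat b_i$. Hoeffding's inequality now gives, conditionally on needs $r$ and $s$ respectively,
$$\Pr\Big(\sum_ia_i(\theta_i)\le\text{mean}-\frac{\varepsilon K}4\Big),\ \ \Pr\Big(\sum_i\hat b_i(\theta_i')\le\text{mean}-\frac{\varepsilon K}4\Big)\ \le\ e^{-\varepsilon^2K/C}.\tag{A.2}$$

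Take any coupling. If the two needs are $(r,s)$ and neither event in (A.2) occurs, then $d\ge(1-\varepsilon/2)K$. In that case
$$(1-\varepsilon/2)\,d\ge(1-\varepsilon)K\ge\tau(s)-\tau(r).$$
The pair $(r,s)$ thus contributes at most $2(\tau(s)-\tau(r))_+e^{-\varepsilon^2K/C}$ to $M_{1-\varepsilon/2}(\tau)$. Pairs with $K=0$ have $\tau(s)\le\tau(r)$ and contribute nothing. Apply Theorem 1 with $\varepsilon/2$.

**Part (ii).** Let $\Delta=\tau(s)-\tau(r)$. With probability $\min\{\pi_r,\pi_s\}$, draw the pair $(r,x^r(u))$, $(s,x^s(u))$ using common ranks. Couple the remaining mass arbitrarily. By Jensen's inequality,
$$M_{1+\varepsilon/2}(\tau)\ge\min\{\pi_r,\pi_s\}\,[\Delta-(1+\varepsilon/2)K]\ge\min\{\pi_r,\pi_s\}\,\varepsilon\Delta/4.$$
Apply Theorem 1 with $\varepsilon/2$. ∎

### A.4 Proof of Theorem 3

**From mechanisms to plans.** Let $\Psi_i=v_i^{-1}$, so that $\Psi_i''\ge1/C$. Define
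$$g_i(\nu,x)=U_i^{LF}(x)-\ell_i(\Psi_i(\nu),x)+c_i\Psi_i(\nu).$$
An offer with subutilities $\nu_i=v_i(q_i)$ and payment $t$ gives utility $\sum_ig_i(\nu_i,\theta_i)-t$. We have $g_i(\nu,x)\ge x\nu$, with equality unless the consumer tops up. Moreover,
$$\partial_\nu g_i(\nu,x)=x\wedge_i\big(c_i\Psi_i'(\nu)\big),\tag{A.3}$$
so $g_i$ is convex in $\nu$.

Take a feasible mechanism with value $G$. Add each consumer's top-ups to his basket, keeping his subsidy fixed. His gain is unchanged, and his offer becomes weakly less attractive to others. The mechanism remains feasible, and each consumer's utility is now $\theta\cdot\nu-t$.

Adding the (IC) constraints of two consumers and using $g_i\ge x\nu$ gives $(\theta-\theta')\cdot(\nu-\nu')\ge0$. So $\nu_i$ is nondecreasing in $\theta_i$. Define plans by
$$\nu_i^s(u_i)=\mathbf E[\nu_i(s,x^s(u))\mid u_i],\qquad t^s=\mathbf E[t(s,x^s(u))],$$
with $q_i^s=\Psi_i(\nu_i^s)$ and $\sigma^s=\sum_i\int c_iq_i^s-t^s$. The maps $q_i^s$ are nondecreasing, and $q_i^s\ge D_i(x_i^s)$ for $i\in T$. Each group's mean utility and mean payment are unchanged. This gives the last two constraints in (P).

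For the first constraint, apply (IC) to two consumers with the same ranks:
$$\text{utility of }(r,x^r(u))\ \ge\ \sum_ig_i\big(\nu_i(s,x^s(u)),x_i^r(u_i)\big)-t(s,x^s(u)).$$
Take expectations, and apply Jensen's inequality to the $i$th term conditionally on $u_i$. The result is $w^r\ge\sigma^s-\Lambda(s|r)$.

Finally, averaging lowers production cost because $\Psi_i$ is uniformly convex. Hence
$$\text{value of the plans}\ \ge\ G+\frac1C\,\mathbf E\sum_i\big(\nu_i-\nu_i^s(u_i)\big)^2.\tag{A.4}$$
In particular, $W_n\le V_n$.

**From plans to mechanisms.** Fix feasible plans, and note that $0\le w^s\le\sigma^s\le Cn$. We may assume $\gamma\le n$, since otherwise laissez-faire meets the bound.

In each cell choose a representative $j$ whose subsidy is within $1$ of the cell's infimum. For $r$ in that cell, (P) and Lemma 1(a) give
$$\sigma^j\le\sigma^r+1,\qquad w^j\ge\sigma^r-\Lambda(r|j)\ge w^r-C\delta.\tag{A.5}$$

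For representatives $j,k$, let $a_i^{jk},b_i^{jk}$ be given by Lemma 2 for $x_i^j$ and $q_i^k$. Put $m=C_1\sqrt{n\log(2nN)}$. Let $\mathcal Q^k$ be the compact set of baskets $q$ satisfying
$$\sum_ib_i^{jk}(q_i)\ge\sum_i\int b_i^{jk}(q_i^k)\,du-m\quad\text{for all }j,\qquad c\cdot q\ge\sum_i\int c_iq_i^k\,du-m.$$
Program $k$ offers each basket in $\mathcal Q^k$ with subsidy $\sigma^k-h_k$, where $h_k\ge m$ is chosen below. The private market, that is, every laissez-faire basket with zero subsidy, is also on the menu. Thus (LS) and (IR) hold.

Consider a consumer with ranks $u$ and need $r$ in the cell of $j$. Put $\theta=x^r(u)$ and $\hat\theta=x^j(u)$. Call him *typical* if:

- the basket $q^j(u)$ lies in $\mathcal Q^j$;
- $\ell(q^j(u),\hat\theta)\le\Lambda(j|j)+m$;
- for every $k$, the sum $\sum_ia_i^{jk}(\hat\theta_i)$ is at least its mean minus $m$;
- $\sum_i|\theta_i-\hat\theta_i|\le\delta+m$.

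These are $2N+3$ inequalities for sums of independent terms with ranges at most $C$. For a large enough constant $C_1$, Hoeffding's inequality shows that he is typical with probability at least $1-1/n$.

There is a constant $C_2\ge C_1$ such that a typical consumer gains at least $w^j-h_j-C_2\gamma$ from program $j$. By Lemma 2 and (P), he gains at most
$$\sigma^k-h_k-\Lambda(k|j)+C_2\gamma\le w^j-h_k+C_2\gamma$$
from program $k$. He therefore chooses program $k$ only if $h_k\le h_j+2C_2\gamma$.

Set $h_k=3C_2\gamma\,n_k$ for positive integers $n_k$. Any program that he chooses then has $n_k\le n_j$. We consider two choices of these integers.

1. Let $n_k$ be the position of $\sigma^k$ in the increasing list of representatives' subsidies. His subsidy is then at most $\sigma^j$, and his gain is at least $w^j-CN\gamma$.
2. Let $n_k=1+\lfloor\sigma^k/\sqrt{n\gamma}\rfloor$. His subsidy is then at most $\sigma^j+\sqrt{n\gamma}$, and his gain is at least $w^j-C\sqrt{n\gamma}$.

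These bounds also hold if he chooses the private market. Atypical consumers reduce the value by at most $Cn\cdot(1/n)$. Together with (A.5), this proves the main bound.

**The two special cases.** For (i), use singleton cells. For (ii), let $k=\lceil n^{1/3}\rceil$ and split $\Theta$ into $k$ equal intervals. Classify $s$ by the intervals containing $x^s(1/k),\dots,x^s((k-1)/k)$. By monotonicity there are at most $4^k$ classes, and quantile functions in one class are within $C/k$ in $L^1$. Thus $\delta\le Cn/k$ and $\gamma\le Cn^{2/3}$. ∎

### A.5 Proof of Theorem 4

**Existence of multipliers.** Use the variables $(\nu^s,t^s)$. Here $t^s\in\mathbb R$, each $\nu_i^s:(0,1)\to[0,v_i(A)]$ is nondecreasing, and $\nu_i^s\ge\nu_i^{LF}(x_i^s)$ for $i\in T$. This domain is convex.

A group's own utility $\sum_i\int x_i^s\nu_i^s-t^s$ is linear, and its utility from another plan is convex. The objective is strongly concave in $\nu$. Feasible payments are bounded, so Helly's selection theorem gives an optimum. Its quantities are unique almost everywhere by strong concavity.

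To make every constraint slack, give each group its laissez-faire quantities and the subsidy $\sigma^s=\varepsilon\sum_i\int x_i^s$. The first constraint in (P) becomes $\sigma^s-\sigma^r\le K(r,s)$. If $K(r,s)>0$, it is strict for small $\varepsilon$. If $K(r,s)=0$ and $r\ne s$, then $x_i^r\ge x_i^s$ almost everywhere for all $i$. The two distributions differ, so $\sigma^s<\sigma^r$. The other constraints are also strict for small $\varepsilon>0$.

We can therefore apply the Lagrange multiplier theorem for concave programs with a strictly feasible point (Luenberger, 1969, Sections 8.3–8.4). A feasible system is optimal if and only if it maximizes the Lagrangian for some nonnegative multipliers that vanish on slack constraints.

**Maximizing the Lagrangian.** The coefficient on $t^s$ must vanish, which is the first equation in (1). Up to a constant, the Lagrangian is then the sum over $i$ and $s$ of
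$$\int_0^1\Big[\Big(\alpha\pi_s+\mu_s+\sum_{r\ne s}\lambda_{rs}\Big)x_i^s\nu-\sum_{r\ne s}\lambda_{rs}\,g_i(\nu,x_i^r)-\alpha\pi_sc_i\Psi_i(\nu)\Big]du,$$
where $\nu=\nu_i^s(u)$. Write $J=J_i^s$ and $p_y=c_i\Psi_i'(y)$. By (A.3), this term equals a constant plus
$$\alpha\pi_s\int_0^{v_i(A)}\int_{\{u:\,\nu(u)>y\}}[J(u,p_y)-p_y]\,du\,dy.$$
The set $\{\nu>y\}$ is an upper interval of $(0,1)$. By the definition of the convex minorant, the inner integral is maximized among upper intervals by $\{u:\overline J(u,p_y)>p_y\}$.

Ironing preserves pointwise order and commutes with adding constants. Hence $\overline J(u,p)$ is continuous and nonincreasing in $p$. It follows that $p_i^s(u)$ is well defined and nondecreasing, and that the best interval is $\{p_i^s>p_y\}$. For $0<y<v_i(A)$, these are the level sets of $\nu=v_i(D_i(p_i^s))$. This function therefore maximizes the term among all nondecreasing functions, and by strong concavity it does so uniquely.

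For $i\in T$ it also satisfies the normalization. Indeed, $J(u,p)>p$ whenever $p<x_i^s(u)$, so otherwise $\max\{\nu,\nu_i^{LF}(x_i^s)\}$ would do strictly better. This proves the characterization (1).

**Stability.** Let $\nu^*$ denote the optimum. Strong concavity bounds the Lagrangian at any $\nu$ by $V_n-C^{-1}\sum_s\pi_s\sum_i\int(\nu_i^s-\nu_i^{*s})^2$. Apply this to the plans obtained by averaging a mechanism with value $G$, and use (A.4). This gives
$$V_n-G\ \ge\ \sum_{r\ne s}\lambda_{rs}\big[w^r-\sigma^s+\Lambda(s|r)\big]+\frac1C\,\mathbf E\sum_i\big(\nu_i-\nu_i^{*s}(u_i)\big)^2,\tag{A.6}$$
where the brackets are evaluated at the averaged plans and are nonnegative. Since $\Psi_i$ is $C$-Lipschitz, the last claim of the theorem follows. ∎

### A.6 Proof of Theorem 5

We use Proposition 1, which is derived from Theorem 4 in Appendix B. Constants in $O(\cdot)$ may depend on the fixed one-market primitives. A rate of the same form, with $n$ counting signals about a buyer, appears in Frick, Iijima, and Ishii (2024).

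By uniqueness, the optimal plans are symmetric across markets, so $V_n=nV_1>0$. Since the plan is not free, $\lambda:=\lambda_{RP}=\pi_P(\omega_P-\alpha)$.

Apply Lemma 2 to $x^R$ and $q^P$. It yields the function $a$ in (2) and a function $b$. With $\bar a=\int a(x^R)\,du$ and $\bar b=\int b(q^P)\,du$, we have
$$\sigma^P=\Lambda(P|R)=n(\bar a+\bar b).$$
If $\varsigma=0$, then $q^P=D(x^R)$ almost everywhere and $\sigma^P=0$, which contradicts $V_n>0$. So $\varsigma>0$. Fix $\varepsilon\in(0,1/2)$.

**Attaining the expansion.** Offer every permutation of the basket $(q^P(l/(n+1)))_{l=1}^n$ with subsidy $\sigma^P-h$, where $h=(1+\varepsilon)\varsigma\sqrt{n\log n}$.

For a function $\psi$ of bounded variation, $\sum_l\psi(l/(n+1))=n\int\psi+O(1)$. Hence the offer satisfies (LS) for large $n$, because the plan is not free. It also satisfies $\sum_ib(q_i)=n\bar b+O(1)$.

A poor consumer can sort the quantities by his tastes. The $l$th smallest rank differs from $l/(n+1)$ by at most $n^{-1/2}$ in expectation, and $x^P$ is Lipschitz by (D). His expected loss is therefore at most $\Lambda(P|P)+O(\sqrt n)$. The poor thus contribute at least $V_n-\lambda h-O(\sqrt n)$ to the value.

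By Lemma 2, a rich consumer accepts only if $\sum_i(a(\theta_i)-\bar a)\le-h+O(1)$. Bernstein's inequality bounds the probability of this event by
$$\exp\Big(-\frac{(h-O(1))^2}{2n\varsigma^2+O(h)}\Big)\le n^{-1/2}$$
for large $n$. The rich thus cost $O(\sqrt n)$, and $V_n-W_n\le\lambda h+O(\sqrt n)$.

**No mechanism does better.** Take any feasible mechanism with value $G\ge W_n-1$, so that $V_n-G=O(\sqrt{n\log n})$. Draw common ranks $u$, and put $x=x^R(u)$ and $z=x^P(u)$. Let $X\ge0$ be the amount by which consumer $(R,x)$ prefers his own offer to that of $(P,z)$. Define the error vectors
$$\xi_R(\theta)=\nu(R,\theta)-\nu^{LF}(\theta),\qquad\xi_P=\nu(P,z)-\big(v(q^P(u_i))\big)_{i}.$$
Since $T=\emptyset$, utilities are linear in $\nu$, so $\mathbf EX$ is the bracket for $(R,P)$ in (A.6). With $|\cdot|$ the Euclidean norm, that inequality gives
$$V_n-G\ge\lambda\,\mathbf EX,\qquad\mathbf E|\xi_R(x)|^2+\mathbf E|\xi_P|^2=O(\sqrt{n\log n}).\tag{A.7}$$

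We bound $X$ from below using a slightly unusual rich consumer. Let $\zeta=(1-\varepsilon)\varsigma^{-1}\sqrt{\log n/n}$. For large $n$, the function $[1-\zeta(a-\bar a)]f^R$ is a density. Let $y_i$ be its $u_i$-quantile. Its distribution function is uniformly within $O(\zeta)$ of $F^R$. By (D), $|y_i-x_i|=O(\zeta)$, so $|y-x|=O(\sqrt{\log n})$.

Add the (IC) constraint of $(R,x)$ against $(R,y)$ to that of $(R,y)$ against $(P,z)$. This gives
$$X\ge(y-x)\cdot\big(\nu(P,z)-\nu(R,y)\big).\tag{A.8}$$

We next show that $\xi_R(y)$ is usually small. The log-likelihood ratio of the law of $y$ to the law of $x$, evaluated at $y$, is $\sum_i\log[1-\zeta(a(y_i)-\bar a)]$. Its mean is
$$n\big(\zeta^2\varsigma^2/2+O(\zeta^3)\big)=\tfrac12(1-\varepsilon)^2\log n+o(1),$$
and its variance is $O(\log n)$. By Chebyshev's inequality, the ratio is at most $n^{(1-\varepsilon)/2}$ with probability tending to one. By (A.7) and Markov's inequality,
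$$\Pr\Big(|\xi_R(y)|^2>\frac n{\log n}\Big)\le o(1)+n^{(1-\varepsilon)/2}\Pr\Big(|\xi_R(x)|^2>\frac n{\log n}\Big)\to0.$$
Likewise, $|\xi_P|^2\le n/\log n$ with probability tending to one.

On these events, (A.8), the Cauchy–Schwarz inequality, and the Lipschitz continuity of $\nu^{LF}$ give
$$X\ge\sum_i(y_i-x_i)\big[v(q^P(u_i))-\nu^{LF}(x_i)\big]-O(\sqrt n).$$
By (2), the $i$th summand equals $-a'(x_i)(y_i-x_i)$ almost surely. Since $a$ is Lipschitz and almost surely differentiable at $x_i$, dominated convergence shows that its mean is
$$\mathbf E[a(x_i)-a(y_i)]+o(\zeta)=\zeta\varsigma^2+o(\zeta).$$
The summands are independent and $O(\zeta)$, so their sum has variance $O(\log n)$. Hence $X\ge(1-2\varepsilon)\varsigma\sqrt{n\log n}$ with probability tending to one. Since $X\ge0$, (A.7) yields
$$V_n-W_n\ge(1-2\varepsilon-o(1))\,\lambda\varsigma\sqrt{n\log n}.$$
Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

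## Appendix B: Additional Proofs

### B.1 Proof of Corollary 1

A bounded target is at most $e_n$ for large $n$. Suppose first that $S$ is finite. Sufficiency follows from Theorem 2(i). If $K_\infty:=\sum_iK_i(r,s)<\infty$ for some $r\ne s$, apply Theorem 2(ii) to $\tau=(2K_\infty+1)\mathbf 1_{\{s\}}$.

Now let needs be ordered, and suppose that every series diverges. Fix $r<s$. In a market where tastes rise with need, $\varphi_i(x)\ge x$. By (A.1), $a_i$ is then nonincreasing and $\hat b_i$ is nondecreasing. The directions are reversed where tastes fall with need. So the bounds in (A.2), with the same cutoffs, remain valid when the first consumer's need is at most $r$ and the second's is at least $s$.

Consequently, for any fixed $B$, the probability that the needs lie in these ranges and $d\le B$ tends to zero, uniformly over couplings. A symmetric argument applies when $r>s$. Applying this to all pairs in a fine finite grid shows that $M_{1/2}(\tau)\to0$ for continuous $\tau$. Since
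$$|M_{1/2}(\tau)-M_{1/2}(\tilde\tau)|\le2\,\mathbf E|\tau-\tilde\tau|,$$
the same holds for bounded measurable $\tau$. Theorem 1 gives $\operatorname{Leak}(\tau)\to0$.

Conversely, suppose that $K_\infty<\infty$ for some $r\ne s$. Split the interval between them into open halves $I$, next to $r$, and $I'$, next to $s$. By monotonicity and Lemma 1(b), $K(r',s')\le CK_\infty$ for all $r'\in I$ and $s'\in I'$.

With probability $p=\min\{\pi(I),\pi(I')\}>0$, draw needs from $\pi(\cdot\mid I)$ and $\pi(\cdot\mid I')$ and give the two consumers common ranks. Couple the remaining mass arbitrarily. For $\tau=\Delta\mathbf 1_{I'}$, this gives $M_{3/2}(\tau)\ge p(\Delta-CK_\infty)$ for every $n$. For large $\Delta$, Theorem 1 keeps leakage bounded away from zero. ∎

### B.2 Proof of Proposition 1

Take feasible plans. Replace the plan for the rich by laissez-faire, and lower $\sigma^P$ by $w^R$. The objective rises by
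$$\alpha\pi_R\Lambda(R|R)+(\alpha-\mathbf E[\omega])\,w^R\ge0.$$
The new plan for the poor satisfies $\sigma^P\le\Lambda(P|R)$ and the last constraint in (P). So $V_n$ is at most the maximum of
$$\pi_P\big[(\omega_P-\alpha)w^P-\alpha\Lambda(P|P)\big]$$
subject to those two constraints.

This maximum is nonnegative, so any maximizer has $w^P\ge0$. Together with laissez-faire for the rich, it then satisfies all of (P). The maximum therefore equals $V_n$, and every optimum has $w^R=\Lambda(R|R)=0$.

If $K(R,P)=0$, then almost everywhere $x_i^R=x_i^P$ for $i\notin T$ and $x_i^R\ge x_i^P$ for $i\in T$. Lemma 1(a) gives $\Lambda(P|R)\le\Lambda(P|P)$. Thus $w^P\le0$ and $V_n=0$, and $W_n=0$ by Theorem 3.

Otherwise, laissez-faire quantities with $\sigma^P=\min\{K(R,P),e_n\}$ give the stated lower bound. At the optimum $w^P>0$, so $\eta_P=\lambda_{PR}=0$. By (1),
$$\lambda_{RP}+\mu_P=\pi_P(\omega_P-\alpha).$$
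Substituting into the virtual taste gives the formula with $k=\lambda_{RP}/(\alpha\pi_P)$. If the plan is not free, then $\mu_P=0$. Hence $k=\omega_P/\alpha-1>0$, and complementary slackness gives $\sigma^P=\Lambda(P|R)$. ∎
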